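# Sharp Error Bounds for Experiment Roll-outs under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms release treatments in stages, and Boyarsky, Namkoong and Pouget-Abadie (2023) showed that regression across these stages can recover the total treatment effect under interference. Their error bound contains the smallest eigenvalue of a random Gram matrix, which they evaluate only on the complete graph. We determine the worst-case error in their model, including its leading constant. Suppose that the features involve interactions of order at most $\beta$ among at most $d$ units, and that no unit influences too many others. The minimax mean squared error with $N$ units is then $(1+o(1))\sigma^2V/N$, where $V$ is computed from a $\beta\times\beta$ matrix. We show that $V\asymp d^\kappa$, with an exponent set by the schedule. With period effects and $m$ stages below 50%, the exponent is $\lceil\beta/m\rceil$. The best possible exponent is the largest odd number not exceeding this, and Gauss–Turán schedules attain it. Finally, we extend the guarantee to an unknown model among $M$ candidates, at the cost of a factor $\log M$ that cannot be avoided in general.

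## 1 Introduction

In marketplaces and social networks, treating one participant changes the outcomes of others. A platform that wants to know the effect of a full launch must therefore extrapolate from experiments in which only part of each neighborhood is treated. Roll-outs help, because they reveal outcomes at several treatment fractions. They usually have few stages, so it matters how much each stage contributes.

Boyarsky, Namkoong and Pouget-Abadie (2023), henceforth BNP, study this question in a linear model with unit effects, period effects and known interference features. Their main guarantee (Theorems 2 and 3) bounds the mean squared error of least squares for the total treatment effect (TTE) by

$$4\,(\text{number of parameters})\,\|c\|^2\sigma_{\max}^2\;\mathbb E\big[\lambda_{\min}(X^\top X)^{-1}\big],$$

multiplied by the number of periods $T$ when the noise is time-invariant. Here $X$ is the design matrix and $c$ maps parameters to the TTE. They obtain an explicit rate for a three-parameter model on the complete graph. In their general model, however, the unit and period indicators are collinear and the bound is infinite. Deleting redundant period indicators still leaves a bound of at least $4\sigma_{\max}^2N/T$, because each unit indicator has squared norm $T$.

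Our first contribution is a sharp bound for the general model. We show that the TTE is identified with high probability and that least squares has error at most $(1+o(1))\sigma^2V/N$, for an explicit $V$. The features may be collinear or arbitrarily scaled. For polynomial-in-means features, no estimator improves on the constant $V$ on any regular network.

Our second contribution is to determine how the schedule controls $V$. Beyond averaging out noise, additional stages lower the *power* of the degree in the error, from $d^\beta$ to $d^{\lceil\beta/m\rceil}$. We find the schedule with the smallest power and show that adaptive schedules cannot improve on it. Our third contribution removes the assumption that the correct interference model has already been selected.

Section 2 gives the setting. Section 3 treats identification, estimation and schedules, and Section 4 treats competing models. Section 5 discusses limitations. Proofs are in the appendix.

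### Related work

Two lines of work estimate the TTE under low-order interactions with heterogeneous coefficients. The first uses *values* of the mean outcome as a function of the treated fraction. Cortez, Eichhorn and Yu (2022) interpolate this curve from $\beta+1$ periods without knowing the network, in a model without period effects. Cortez-Rodriguez, Eichhorn and Yu (2025) reduce the variance of this method at the price of bias.

The second line uses *derivatives* of the curve at a single fraction, which can be estimated when the network is known. See Hu, Li and Wager (2022) for the first derivative, Cortez-Rodriguez, Eichhorn and Yu (2023) for the TTE, and Loomba and Eckles (2026) for the identity between Fourier levels and derivatives, which we also use. Our constant $V$ describes the optimal combination of values and derivatives from any number of dependent periods.

For regression estimators, Hayes and Levin (2024) show that growing degrees make the cross-sectional linear-in-means model hard to estimate. Chen and Li (2024) compute the bias and variance of a regression that pools roll-out periods but omits interference terms. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory in which the design is also optimized for the network. To our knowledge, neither the constant $V$ nor the exponent $\kappa$ has appeared before.

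Our treatment of the Gram matrix follows the idea that lower tails need only weak moment conditions (Koltchinskii and Mendelson, 2015; Oliveira, 2016). We combine it with concentration for variables that share few inputs (Finner, 1992; Gavinsky et al., 2015).

## 2 Setting

There are $N$ units and $T\ge2$ periods. A *schedule* is a list of cumulative treated fractions $0\le q_1<\dots<q_T\le1$.

**Definition 1 (Roll-outs).** Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. The *Bernoulli roll-out* sets $Z_j^t=\mathbf 1\{U_j\le q_t\}$. When every $Nq_t$ is an integer, the *completely randomized roll-out* is the Bernoulli roll-out conditioned on $\sum_jZ_j^t=Nq_t$ for all $t$.

A period is *interior* if $0<q_t<1$. We assume there are $m\ge1$ interior periods. Let $p_{\min}$ be the smallest positive number among $q_1,\,q_2-q_1,\dots,1-q_T$.

Outcomes follow the linear additive model of BNP,

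$$Y_i^t=\alpha_i+\gamma_t+\psi_{g(i,t)}+\mu_i^{\theta^\star}(Z^t)+\epsilon_{it},\qquad \mu_i^\theta(z)=\tau z_i+\eta^\top f_i(z).\tag{1}$$

The features $f_i:\{0,1\}^N\to\mathbb R^p$ and the map $g$ into $G$ groups are known, and $\theta=(\tau,\eta)$. We call (1) the model *with period effects*. In the model *without period effects*, $\gamma$ and $\psi$ are known to be zero. Put $K=p+1+T+G$, which does not count the unit effects.

The total effect on unit $i$ is $a_i(\theta)=\mu_i^\theta(\mathbf 1)-\mu_i^\theta(\mathbf 0)$. Define

$$c^\top\theta=\frac1N\sum_ia_i(\theta),\qquad \mathrm{TTE}=c^\top\theta^\star,\qquad B=\max_i|a_i(\theta^\star)|.$$

**Assumption 1 (Network).** Each unit $i$ has a neighborhood $\mathcal N_i\ni i$ of size at most $d$. Each coordinate of $f_i$ is a polynomial of degree at most $\beta$ in $(z_j)_{j\in\mathcal N_i}$, where $1\le\beta\le d$. Each unit lies in at most $D$ neighborhoods.

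Taking $\beta=d$ allows every function of the neighborhood.

**Assumption 2 (Noise).** The noise has mean zero and is independent of the assignments. Moreover, $\operatorname{Var}(w^\top\epsilon)\le\sigma^2\|w\|^2$ whenever $\sum_tw_{it}=0$ for all $i$.

This covers both noise regimes of BNP. Independent noise gives $\sigma=\sigma_{\max}$, and time-invariant noise gives $\sigma=0$.

Finally, let $h$ be the smallest number such that $\max_ia_i(\theta)^2\le\frac hN\sum_ia_i(\theta)^2$ for all $\theta$. It can be computed from the features before the experiment.

**Example 1 (Polynomial-in-means).** Let $e_i(z)$ be the treated fraction of $\mathcal N_i$, and let $f_i=(e_i,e_i^2,\dots,e_i^\beta)$. All units have the same total effect, so $h=1$ on every network.

## 3 Model Identification and Estimation

### 3.1 Estimation Framework

Let $H=I_T-\mathbf 1\mathbf 1^\top/T$ and $\Gamma_{st}=\min(q_s,q_t)-q_sq_t$, and define $(\Omega_k)_{st}=H_{st}\Gamma_{st}^k$. For a univariate polynomial $F$, write $F_k=(F^{(k)}(q_t)/k!)_{t\le T}$. Set $\chi=0$ with period effects and $\chi=1$ without them. Define

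$$Q(F)=\chi\,F_0^\top HF_0+\sum_{k=1}^\beta\binom dk^{-1}F_k^\top\Omega_kF_k,\qquad V=\max_{1\le\deg F\le\beta}\frac{(F(1)-F(0))^2}{Q(F)}.\tag{2}$$

The form $Q$ is positive definite modulo constants (Appendix A.2). Hence $V=\mathbf 1^\top\mathbf Q^{-1}\mathbf 1$, where $\mathbf Q$ is the matrix of $Q$ in the basis $x,\dots,x^\beta$.

To interpret (2), think of $F(x)$ as a unit's mean outcome when a fraction $x$ is treated. An interior period carries information of order $d^{-k}$ about the $k$th derivative of $F$. Period effects erase the information about its values.

For instance, take $\beta=1$ and the schedule $10\%,20\%,\dots,50\%$ simulated by BNP. Then $V=10d/3$ with period effects and $V=10d/(d+3)$ without them.

**Least squares.** Let $\mathcal W\subset\mathbb R^{NT}$ be the orthogonal complement of the fixed-effect indicators. Project the columns of the matrix with rows $(Z_i^t,f_i(Z^t)^\top)$ onto $\mathcal W$, and call the result $\tilde X$. The TTE is *identified* when $c$ lies in the row span of $\tilde X$, which is the condition in Theorem 1 of BNP. Every least squares fit then gives $\widehat{\mathrm{TTE}}_{\rm LS}=c^\top\tilde X^+Y$.

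**Balancing weights.** We also use an estimator that is defined for every assignment, in the spirit of minimax linear estimation (Donoho, 1994). Fix $\zeta\in(0,1)$ and put $V_\zeta=V/(1-\zeta)^2$. Solve the convex program

$$\min_{w\in\mathcal W,\;u\in\mathbb R^N}\|u\|_1\quad\text{s.t.}\quad\|w\|^2\le \frac{V_\zeta}N,\qquad w^\top\tilde X\theta+u^\top a(\theta)=c^\top\theta\ \text{ for all }\theta,\tag{3}$$

and set $\widehat{\mathrm{TTE}}_{\rm bal}=w^\top Y$. The pair $w=0$, $u=\mathbf 1/N$ is always feasible. The program uses neither $\sigma$ nor $B$.

### 3.2 Estimation of the Total Treatment Effect

For $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, let

$$\rho=(9/p_{\min})^\beta,\qquad r=\Big\lceil C_0\,\rho D\,\zeta^{-2}\Big(K\log\frac{\rho NK}{\zeta}+\log\frac1\delta\Big)\Big\rceil.\tag{4}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, under either roll-out of Definition 1.

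(a) If $hr\le\zeta N$, then with probability at least $1-\delta$ the TTE is identified, least squares is conditionally unbiased, and

$$\mathbb E\big[(\widehat{\mathrm{TTE}}_{\rm LS}-\mathrm{TTE})^2\mid Z\big]\le\frac{\sigma^2V}{(1-\zeta)^2N}.$$

(b) With no condition on $h$,

$$\mathbb E\big[(\widehat{\mathrm{TTE}}_{\rm bal}-\mathrm{TTE})^2\big]\le\frac{\sigma^2V}{(1-\zeta)^2N}+B^2\Big(\frac{r^2}{N^2}+\delta\Big).$$

Neither the number of parameters nor $D$ appears in the leading term. Part (a) also bounds the probability of identification, which BNP examine by simulation. For an absolute constant $C$, once $N\ge C\rho hDK\log(\rho NK)$, identification fails with probability at most $\exp(-N/(C\rho hD))$.

The next result shows that $V$ cannot be lowered.

**Theorem 2.** Consider Example 1 on any network with $|\mathcal N_i|=d$ for all $i$, with independent $N(0,\sigma^2)$ noise. Under the Bernoulli roll-out, every estimator satisfies

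$$\sup_{\text{parameters with }B\le\bar B}\mathbb E\big[(\widehat{\mathrm{TTE}}-\mathrm{TTE})^2\big]\ge\Big(\frac N{\sigma^2V}+\frac{\pi^2}{\bar B^2}\Big)^{-1}.$$

Under complete randomization with a fixed schedule and $d=o(N)$, the same holds with $(1+o(1))N$ in place of $N$.

**Corollary 1.** Fix the schedule, $\beta$, $\sigma>0$ and $\bar B>0$. Let $D\ge d$ and $p\ge\beta$, and suppose that $V=o(N)$ and $(DK\log N)^2=o(NV)$. Under either roll-out, the minimax risk over $B\le\bar B$, for the worst features and noise satisfying Assumptions 1 and 2, is $(1+o(1))\sigma^2V/N$.

For example, if $K$ is fixed and $D\asymp V\asymp d$, the corollary covers all $d=o(N/\log^2N)$.

Theorem 1 needs the number of features to be small compared with $N/D$. If every unit has its own coefficients, the same constant still controls a design-based estimator. It is a Riesz estimator in the sense of Harshaw, Sävje and Wang (2022).

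**Proposition 1.** In (1), replace each $\mu_i^{\theta^\star}$ by an arbitrary unknown polynomial $\mu_i$ of degree at most $\beta$ on $\mathcal N_i$. Suppose that $|\gamma_t+\psi_{g(i,t)}+\mu_i(z)|\le Y_{\max}$. Under the Bernoulli roll-out, there is an explicit unbiased estimator of the TTE with variance at most $V(\sigma^2+DTY_{\max}^2)/N$.

### 3.3 Roll-out Schedules

Let $\kappa$ be the smallest integer $k\ge0$ for which every $F$ of degree at most $\beta$ satisfies

$$\Big[\chi HF_0=0\ \text{ and }\ F^{(j)}(q_t)=0\text{ for all interior }t\text{ and }1\le j\le k\Big]\ \Longrightarrow\ F(1)=F(0).\tag{5}$$

Thus $\kappa$ is the highest derivative needed to recover the TTE. Let $\kappa^\star$ be the largest odd integer not exceeding $\lceil\beta/m\rceil$. The *Gauss–Turán nodes* (Turán, 1950) are the zeros of the monic polynomial $\omega$ of degree $m$ that minimizes $\int_0^1\omega^{\kappa^\star+1}$.

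**Theorem 3.** For a fixed schedule and fixed $\beta$, we have $V\asymp d^\kappa$ uniformly in $d\ge\beta$. Moreover:

(a) With period effects, $\kappa^\star\le\kappa\le\lceil\beta/m\rceil$. The upper value is attained if $q_T\le1/2$ and some interior fraction is below $1/2$. The lower value is attained if the interior fractions are the Gauss–Turán nodes.

(b) Without period effects, if $q_1=0$ and $q_T<1$, then $\kappa=\lceil\beta/m\rceil-1$.

(c) Let $q_t=\bar qt/T$ with $0<\bar q<1$ and $T\ge\beta+1$. Then $V\asymp d/T$ with period effects and $V\asymp1/T$ without them. The constants depend only on $\beta$ and $\bar q$.

The table shows $\kappa$ for $\beta=6$, with an untreated first period followed by $m$ interior periods.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Period effects, fractions below 50% | 6 | 3 | 2 | 2 | 2 | 1 |
| Period effects, Gauss–Turán | 5 | 3 | 1 | 1 | 1 | 1 |
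| No period effects | 5 | 2 | 1 | 1 | 1 | 0 |

For $D\le d$, Proposition 1 now gives variance $O(d^{\kappa+1}/N)$. With $\beta+1$ periods and no period effects this is $O(d/N)$, compared with the bound $O(d^2/N)$ of Cortez, Eichhorn and Yu (2022), who do not use the network. It also applies with fewer periods and with period effects.

BNP suggest choosing the schedule adaptively. This cannot lower the optimal exponent. When $\kappa=1$, no design of any kind improves the worst-case order in $d$.

**Proposition 2.** Consider Example 1 with period effects, $|\mathcal N_i|=d$, independent $N(0,\sigma^2)$ noise and unrestricted parameters.

(a) Let $Z_j^t=\mathbf 1\{U_j\le q_t\}$, where $q_t$ may depend on $U$, the network and earlier outcomes, and at most $m$ periods are interior. Every estimator has worst-case risk at least $c_\beta\sigma^2d^{\kappa^\star}/(NT)$, where $c_\beta>0$ depends only on $\beta$.

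(b) Suppose that the network is undirected and that its neighborhood-averaging matrix has norm at most $3/\sqrt d$ on vectors with mean zero. Under every design, including adaptive and clustered ones, every estimator has worst-case risk at least $4\sigma^2d/(9NT)$.

For fixed $d\ge4$, random $(d-1)$-regular graphs satisfy the condition in (b) with probability tending to one (Friedman, 2008).

## 4 Model Selection

Suppose now that there are $M\ge2$ candidate feature maps. Each satisfies Assumption 1 with its own network, and an unknown one of them generates the data. Pooling all candidates can increase the neighborhood size to $Md$, which multiplies our bound by a factor of order $M^\kappa$.

We instead pool two candidates at a time, following Cai and Low (2004) and Juditsky and Nemirovski (2018). Let $\widehat{\mathrm{TTE}}_{ll'}=\widehat{\mathrm{TTE}}_{l'l}$ be the balancing estimator for the combined features of candidates $l$ and $l'$, with $\zeta=1/2$ and neighborhood bound $2d$. Set

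$$\widehat{\mathrm{TTE}}_{\rm sel}=\min_l\max_{l'}\widehat{\mathrm{TTE}}_{ll'}.$$

**Theorem 4.** (a) Strengthen Assumption 2 to $\mathbb Ee^{w^\top\epsilon}\le e^{\sigma^2\|w\|^2/2}$ for the same vectors $w$. Let $V'$ be (2) with $2d$ in place of $d$. Let $r'$ be (4) with $(2D,2K,\delta/M)$ in place of $(D,K,\delta)$ and $\zeta=1/2$. Under either roll-out,

$$\mathbb E\big[(\widehat{\mathrm{TTE}}_{\rm sel}-\mathrm{TTE})^2\big]\le\frac{32\,\sigma^2V'\log(2M)}N+2B^2\Big(\frac{r'^2}{N^2}+\delta\Big).$$

(b) Suppose that $\kappa\ge1$, $d>\beta$ and $Md\le N$. Consider the Bernoulli roll-out with independent $N(0,\sigma^2)$ noise. There are $M$ candidates with $D=d$ and $p=\beta$ for which every estimator has worst-case risk over $B\le\bar B$ at least

$$c_1\min\{\bar B^2,\ \sigma^2d^\kappa\log M/N\},$$

where $c_1>0$ depends only on $\beta$ and the schedule.

Since $V'\asymp d^\kappa$, the leading term in (a) has the optimal order in this range.

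## 5 Discussion

### 5.1 Practical Considerations

Schedules can be compared before an experiment by evaluating (2), which needs only $d$ and $\beta$. Period effects protect against trends, but for schedules that start at zero and stay below 50% they cost a factor of order $d$.

Some restriction on $D$ is necessary. If all interference comes from one unit, that unit is never treated with probability $1-q_T$. Theorem 1 is therefore uninformative when $D$ is comparable to $N$, and it complements the complete-graph lemmas of BNP. The factor $\rho$ is crude, but it affects only the sample size condition and the remainder term.

### 5.2 Future Directions

For $\kappa\ge2$, our lower bounds concern roll-outs that treat units in random order, and designs built from the network may do better. Threshold features are covered only by taking $\beta=d$. Theorem 4 assumes that one candidate is correct, and it makes no claim about the Leave-One-Period-Out procedure of BNP.

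## A Characterizing the Gram Matrix of a Roll-out

### A.1 Standard Tools

**Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). Consider i.i.d. finite-valued variables whose atoms have probability at least $p_{\min}$. If $\phi$ is a sum of functions of at most $\beta$ of them each, then $\mathbb E\phi^4\le(9/p_{\min})^\beta(\mathbb E\phi^2)^2$.

**Shared inputs.** Let $\phi_1,\dots,\phi_N$ be functions of independent variables, each variable entering at most $D$ of the functions. Then

$$\mathbb E\,e^{\sum_i\phi_i/D}\le\prod_i(\mathbb Ee^{\phi_i})^{1/D},\qquad\operatorname{Var}\sum_i\phi_i\le D\sum_i\operatorname{Var}\phi_i.\tag{6}$$

The first inequality is due to Finner (1992). For the second, each nonempty index set in the Hoeffding decomposition occurs in at most $D$ of the functions, so Cauchy–Schwarz applies to each component.

**Sign patterns** (Matoušek, 2002, Theorem 6.2.1). If $n\ge K\ge2$, then $n$ polynomials of degree at most two on $\mathbb R^K$ realize at most $(100n/K)^K$ sign vectors in $\{-,0,+\}^n$.

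### A.2 A Single Unit

For $k\ge1$, the rows and columns of $\Omega_k$ at non-interior periods vanish. On the interior periods, $\Gamma$ is a nonsingular Brownian bridge covariance, say $\Gamma\succeq\lambda I$ with $\lambda>0$. On that block the Schur product theorem gives $\Omega_k\succeq\lambda\operatorname{diag}(H_{tt}\Gamma_{tt}^{k-1})\succ0$. Hence

$$Q(F)\asymp\chi\|HF_0\|^2+\sum_{k=1}^\beta d^{-k}\sum_{t\text{ interior}}F^{(k)}(q_t)^2,\tag{7}$$

with constants depending only on $\beta$ and the schedule. In particular, $Q$ vanishes only on constants.

Let $F^\star$ attain the maximum in (2), normalized by $F^\star(0)=0$ and $F^\star(1)=1$. The first-order condition for the bilinear form of $Q$ is

$$Q(F^\star,F)=(F(1)-F(0))/V.\tag{8}$$

Work under the Bernoulli roll-out. Pad any neighborhood smaller than $d$ with its own independent dummy units. Let $\mu$ be a multilinear polynomial of degree at most $\beta$ in $d$ treatments, with *diagonal* $F(x)=\mu(x\mathbf 1)$. Write $\mu(Z)=(\mu(Z^t))_t$ and $\mu_S=(\partial_S\mu(q_t\mathbf 1))_t$. Taylor's formula and the chain rule give

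$$\mu(Z^t)=\sum_S(\mu_S)_t\prod_{j\in S}(Z_j^t-q_t),\qquad\sum_{|S|=k}\mu_S=F_k.$$

Units are independent and $\operatorname{Cov}(Z_j^s,Z_j^t)=\Gamma_{st}$. So for a second polynomial $\tilde\mu$ with diagonal $\tilde F$, and $b,\tilde b\in\mathbb R^T$,

$$\mathbb E\big[(\mu(Z)+b)^\top H(\tilde\mu(Z)+\tilde b)\big]=(F_0+b)^\top H(\tilde F_0+\tilde b)+\sum_{S\ne\emptyset}\mu_S^\top\Omega_{|S|}\tilde\mu_S.\tag{9}$$

The *symmetric lift* of $F=\sum_kb_kx^k$ is $\mu^F(z)=\sum_kb_k\binom{\sum_jz_j}{k}/\binom dk$. Its multilinear form has diagonal $F$, and $\mu^F_S=F_k/\binom dk$ whenever $|S|=k$. Define

$$v_i=\mu^{F^\star}(Z_{\mathcal N_i})-(1-\chi)F_0^\star\in\mathbb R^T.$$

**Lemma 1.** Let $\mu$ have degree at most $\beta$ on $\mathcal N_i$, and let $b\in\mathbb R^T$, with $b=0$ if $\chi=1$. Put $a=\mu(\mathbf 1)-\mu(\mathbf 0)$ and $R=\|H(\mu(Z)+b)\|^2$. Then:

1. $a^2\le V\,\mathbb ER$.
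2. $\mathbb ER^2\le\rho\,(\mathbb ER)^2$.
3. $\mathbb E[v_i^\top H(\mu(Z)+b)]=a/V$. In particular, $\mathbb E\|Hv_i\|^2=1/V$.

*Proof.* Since $\Omega_k\succeq0$, convexity gives $\sum_{|S|=k}\mu_S^\top\Omega_k\mu_S\ge\binom dk^{-1}F_k^\top\Omega_kF_k$. By (9), $\mathbb ER\ge Q(F)\ge a^2/V$.

Each coordinate $y_t$ of $H(\mu(Z)+b)$ is a sum of functions of at most $\beta$ treatment paths $(Z_j^t)_t$. Minkowski's inequality and hypercontractivity give $\|R\|_{L^2}\le\sum_t\|y_t\|_{L^4}^2\le\sqrt\rho\,\mathbb ER$.

By (9), the expectation in the third claim equals $Q(F^\star,F)$. Now apply (8). ∎

### A.3 The Realized Roll-out

The next lemma is the main step. It transfers the first claim of Lemma 1 to the realized assignment, simultaneously for all $\theta$, after discarding a few units.

**Lemma 2.** Under Assumption 1 and either roll-out, the following holds with probability at least $1-\delta$. For every $\theta$ there is a set $E$ of at most $r$ units such that

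$$(1-\zeta)\sum_{i\notin E}a_i(\theta)^2\le V\|\tilde X\theta\|^2.$$

*Proof.* We begin with the Bernoulli roll-out. Let $\xi=(\theta,\gamma,\psi)\in\mathbb R^K$ and

$$R_i(\xi)=\big\|H\big(\mu_i^\theta(Z^t)+(1-\chi)(\gamma_t+\psi_{g(i,t)})\big)_t\big\|^2.$$

Then $\|\tilde X\theta\|^2=\min_{\gamma,\psi}\sum_iR_i(\xi)$.

*Step 1: normalize each unit.* Write $\mathbb ER_i(\xi)=\|A_i\xi\|^2$, where $A_i$ has full row rank. If $A_i\xi=0$, then $R_i(\xi)=0$ almost surely. Hence $R_i(\xi)=(A_i\xi)^\top\Theta_i(A_i\xi)$ for a positive semidefinite matrix $\Theta_i$ of order at most $K$, depending only on the treatments in $\mathcal N_i$. We have $\mathbb E\Theta_i=I$. Lemma 1 gives $\mathbb E(x^\top\Theta_ix)^2\le\rho\|x\|^4$, and so $\mathbb E(\operatorname{tr}\Theta_i)^2\le\rho K^2$.

Let $J=4\rho K/\zeta$ and $\Theta_i'=\Theta_i\mathbf 1\{\operatorname{tr}\Theta_i\le J\}$. By the Cauchy–Schwarz and Markov inequalities,

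$$\mathbb E\,x^\top\Theta_i'x\ge(1-\rho K/J)\|x\|^2=(1-\zeta/4)\|x\|^2.$$

Define the deterministic vectors

$$x_i(\xi)=\min\{|a_i(\theta)|,1\}\,\frac{A_i\xi}{\|A_i\xi\|},$$

with $x_i=0$ if $A_i\xi=0$. Lemma 1 gives $a_i^2\le V\|A_i\xi\|^2$. Therefore $\|x_i\|^2=\min\{a_i^2,1\}$ and $VR_i(\xi)\ge x_i^\top\Theta_i'x_i$.

*Step 2: a fixed $\xi$.* Let

$$\Phi(\xi)=\sum_i\big(x_i^\top\Theta_i'x_i-(1-\zeta/2)\|x_i\|^2\big),\qquad\lambda=\frac{\zeta}{2\rho}.$$

Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\|x_i\|\le1$, we get

$$\mathbb Ee^{-\lambda x_i^\top\Theta_i'x_i}\le\exp\big(-\lambda(1-\zeta/4)\|x_i\|^2+\lambda^2\rho\|x_i\|^2/2\big)=e^{-\lambda(1-\zeta/2)\|x_i\|^2}.$$

By (6), $\mathbb Ee^{-\lambda\Phi(\xi)/D}\le1$. Thus for every $\Lambda>0$,

$$\mathbb P\big(\Phi(\xi)<-2\rho D\Lambda/\zeta\big)\le e^{-\Lambda}.$$

*Step 3: all $\xi$.* Let $L=\lceil4NJK\rceil$. For every unit $i$, coordinate $k$ and integer $0\le l\le L$, consider the polynomials

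$$(A_i\xi)_k,\qquad(A_i\xi)_k^2-(l/L)^2\|A_i\xi\|^2,\qquad a_i(\theta)^2-(l/L)^2.$$

There are at most $5NKL$ of them, so they realize at most $(500NL)^K$ sign vectors. Choose one representative $\xi$ for each sign vector. This choice does not depend on $Z$.

The sign vector determines whether $A_i\xi=0$. It also determines $\min\{|a_i|,1\}$ and each coordinate of $A_i\xi/\|A_i\xi\|$ to within $1/L$. So if $\xi$ and $\xi'$ share a sign vector, then $\|x_i(\xi)-x_i(\xi')\|\le2K/L$. Since $\|\Theta_i'-(1-\zeta/2)I\|\le J$, it follows that $|\Phi(\xi)-\Phi(\xi')|\le4NJK/L\le1$.

Take $\Lambda=K\log(500NL)+T\log(N+1)+\log(1/\delta)$. By a union bound over the representatives, with probability at least $1-\delta(N+1)^{-T}$,

$$V\|\tilde X\theta\|^2\ge(1-\zeta/2)\sum_i\min\{a_i(\theta)^2,1\}-\frac{2\rho D\Lambda}\zeta-1\qquad\text{for all }\theta.\tag{10}$$

*Step 4: complete randomization.* The vector of treated counts takes at most $(N+1)^T$ values. A multinomial distribution whose mean has integer entries has its mode at that mean. The conditioning event in Definition 1 therefore has probability at least $(N+1)^{-T}$. Hence (10) fails with probability at most $\delta$ under either roll-out.

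*Step 5: rescale.* Since $T\le K$, a large enough $C_0$ gives $2\rho D\Lambda/\zeta+1\le\zeta r/2$. If at most $r$ of the $a_i(\theta)$ are nonzero, let $E$ consist of those units.

Otherwise, let $E$ index the $r$ largest values of $|a_i(\theta)|$. The claim is homogeneous in $\theta$, so we may rescale to make the smallest of these values equal to one. Then $\sum_i\min\{a_i^2,1\}\ge r$, and (10) gives

$$V\|\tilde X\theta\|^2\ge(1-\zeta)\sum_i\min\{a_i^2,1\}\ge(1-\zeta)\sum_{i\notin E}a_i^2.\qquad∎$$

## B Proof of Results in Section 3

### B.1 Proof of Theorem 1

(a) Work on the event of Lemma 2. We have $\sum_{i\in E}a_i^2\le(rh/N)\sum_ia_i^2\le\zeta\sum_ia_i^2$. Thus for all $\theta$,

$$(c^\top\theta)^2\le\frac1N\sum_ia_i(\theta)^2\le\frac{V_\zeta}N\|\tilde X\theta\|^2.$$

So $c$ is orthogonal to the kernel of $\tilde X$, and the TTE is identified. The least squares weights $w=(\tilde X^+)^\top c$ lie in $\mathcal W$, and the estimation error is $w^\top\epsilon$. Moreover,

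$$\|w\|^2=\sup_{\tilde X\theta\ne0}\frac{(c^\top\theta)^2}{\|\tilde X\theta\|^2}\le \frac{V_\zeta}N.$$

Assumption 2 gives the claim.

(b) On the same event, splitting the sum over $E$ and its complement gives

$$|c^\top\theta|\le\sqrt{V_\zeta/N}\,\|\tilde X\theta\|+(r/N)\|a(\theta)\|_\infty.$$

The functional $(\tilde X\theta,a(\theta))\mapsto c^\top\theta$ is thus dominated by a norm on a subspace of $\mathcal W\times\mathbb R^N$. Extend it by the Hahn–Banach theorem. The extension is represented by a pair $(w,u)$ that is feasible in (3) and has $\|u\|_1\le r/N$. Off the event, the optimum of (3) is at most one.

The estimation error is $w^\top\epsilon-u^\top a(\theta^\star)$. Its mean square given $Z$ is at most $\sigma^2V_\zeta/N+B^2\|u\|_1^2$. Taking expectations finishes the proof. ∎

### B.2 Proof of Theorem 2 and Corollary 1

The lift $\mu^{F^\star}$ is a polynomial in $e_i$ with no constant term, so it belongs to Example 1. Take $\mu_i=s\mu^{F^\star}$, $\gamma=-s(1-\chi)F_0^\star$ and $\psi=0$. Then $\mathrm{TTE}=s$, $B=|s|$ and $Y_i=\alpha_i\mathbf 1+sv_i+\epsilon_i$.

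Give the $\alpha_i$ independent $N(0,s_0^2)$ priors and integrate them out. The Fisher information for $s$ is

$$\mathcal I=\sum_i\mathbb E\,v_i^\top(\sigma^2I+s_0^2\mathbf 1\mathbf 1^\top)^{-1}v_i\ \longrightarrow\ \sigma^{-2}\sum_i\mathbb E\|Hv_i\|^2\qquad(s_0\to\infty).$$

Give $s$ the density $\bar B^{-1}\cos^2(\pi s/(2\bar B))$ on $[-\bar B,\bar B]$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $(\mathcal I+\pi^2/\bar B^2)^{-1}$. Under the Bernoulli roll-out, $\mathbb E\|Hv_i\|^2=1/V$ by Lemma 1, which proves the first claim.

For complete randomization, let $\lambda=(\lambda_1,\dots,\lambda_J)$ list the positive probabilities of the treatment paths. The probability of any assignment on $\mathcal N_i$ is its Bernoulli probability multiplied by

$$\frac{\mathbb P(\mathrm{Mult}(N-d,\lambda)=x)}{\mathbb P(\mathrm{Mult}(N,\lambda)=N\lambda)}$$

for some $x$. Represent the multinomial as independent Poisson variables conditioned on their sum. Stirling's formula then gives

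$$\max_x\mathbb P(\mathrm{Mult}(n,\lambda)=x)\le(1+o(1))(2\pi n)^{-(J-1)/2}\prod_j\lambda_j^{-1/2},$$

with asymptotic equality at $x=n\lambda$ when this vector has integer entries. The ratio is therefore at most $1+o(1)$ uniformly in $x$, and $\mathbb E\|Hv_i\|^2\le(1+o(1))/V$.

For Corollary 1, apply Theorem 1(b) with $\delta=N^{-2}$ and $\zeta\to0$ sufficiently slowly. The remainder is $o(V/N)$, by the hypotheses and because $V\ge1/Q(x)\ge1/(2T)$. The hypotheses also imply $d=o(N)$. Theorem 2, applied with $\mathcal N_i=\{i,\dots,i+d-1\}$ modulo $N$, gives the matching lower bound. ∎

### B.3 Proof of Proposition 1

The estimator is $(V/N)\sum_iv_i^\top HY_i$. It is unbiased by the third claim of Lemma 1. The noise contributes variance at most $\sigma^2(V/N)^2\sum_i\mathbb E\|Hv_i\|^2=\sigma^2V/N$.

The noiseless part of $v_i^\top HY_i$ has second moment at most $TY_{\max}^2/V$ and depends only on the treatments in $\mathcal N_i$. By (6), these parts contribute at most $DVTY_{\max}^2/N$. ∎

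### B.4 Proof of Theorem 3

By (5) with $k=\kappa$, the functional $F(1)-F(0)$ is a linear combination of the coordinates of $\chi HF_0$ and the interior derivatives of orders $1,\dots,\kappa$. The coefficients do not depend on $d$, so (7) gives $V\lesssim d^\kappa$.

If $\kappa\ge1$, some $F$ violates (5) at $k=\kappa-1$. By (7) it has $Q(F)\lesssim d^{-\kappa}$, so $V\gtrsim d^\kappa$. If $\kappa=0$, take $F(x)=x$.

Let $n=\lceil\beta/m\rceil$ and $\omega(x)=\prod_{t\text{ interior}}(x-q_t)$.

**Part (a).** With period effects, (5) says that $\int_0^1\omega^kP=0$ for every polynomial $P$ with $\deg(\omega^kP)\le\beta-1$. At $k=n$ only $P=0$ qualifies, so $\kappa\le n$. For $k\le n-1$ we may take $P=1$. The integral is positive for even $k$, and $k=\kappa^\star-1$ gives $\kappa\ge\kappa^\star$.

Suppose that $q_T\le1/2$ and some interior fraction is below $1/2$. Comparing factors shows that $\omega(\frac12+y)>|\omega(\frac12-y)|$ for $0<y\le\frac12$. Hence $\int_0^1\omega^{n-1}>0$ and $\kappa=n$.

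Now let $\omega$ instead minimize $\int_0^1\omega^{\kappa^\star+1}$ among monic polynomials of degree $m$. The exponent is even, so a minimizer exists. It satisfies $\int_0^1\omega^{\kappa^\star}P=0$ whenever $\deg P<m$. If $\omega$ changed sign fewer than $m$ times in $(0,1)$, the polynomial $P$ with simple zeros at those points would contradict this identity. So $\omega$ has $m$ distinct zeros in $(0,1)$, and they are valid interior fractions. Since $\beta\le(\kappa^\star+1)m$, every $P$ with $\deg(\omega^{\kappa^\star}P)\le\beta-1$ has degree below $m$. Thus (5) holds at $\kappa^\star$.

**Part (b).** The hypothesis of (5) now says that $x\,\omega^{k+1}$ divides $F-F(0)$. If $(k+1)m\ge\beta$, this forces $F$ to be constant. Otherwise, $F=x\,\omega^{k+1}$ violates (5). So $\kappa=n-1$.

**Part (c).** The lower bounds on $V$ follow from $Q(x)\le\chi T+T/d$.

For the upper bounds, let $L=\lfloor T/(\beta+1)\rfloor$ and form the disjoint blocks of periods $\{l,l+L,\dots,l+\beta L\}$ for $l=1,\dots,L$. Within a block, the fractions have spacing $\Delta=\bar qL/T\ge\bar q/(2\beta+2)$. For any $y\in\mathbb R^T$, $\|Hy\|^2$ is at least the total of the centered sums of squares within blocks.

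Without period effects, Lagrange interpolation shows that each block contributes at least a constant multiple of $(F(1)-F(0))^2$ to $\|HF_0\|^2$. So $V\lesssim1/T$.

With period effects, write $F_1^\top\Omega_1F_1=\mathbb E\|H(F'(q_t)\mathbb B(q_t))_t\|^2$ for a Brownian bridge $\mathbb B$. Let $t$ be one of the last $\beta$ periods of a block. Given the bridge at the other fractions of that block, $\mathbb B(q_t)$ has variance at least $\frac12\min\{\Delta,1-\bar q\}$. The block therefore contributes at least $\frac14\min\{\Delta,1-\bar q\}F'(q_t)^2$. Maximize over these $\beta$ periods and interpolate $F'$, which has degree at most $\beta-1$. Each block again contributes at least a constant multiple of $(F(1)-F(0))^2$. Since $Q(F)\ge F_1^\top\Omega_1F_1/d$, we get $V\lesssim d/T$. ∎

### B.5 Proof of Proposition 2

Set $\alpha$, $\tau$ and $\psi$ to zero, and give $\xi=(\eta,\gamma)$ the prior $N(0,s_0^2I)$. Let $X$ be the realized design matrix for $\xi$. The assignment rule contributes a factor to the likelihood that does not involve $\xi$. The posterior is therefore Gaussian with precision $X^\top X/\sigma^2+I/s_0^2$. By Cauchy–Schwarz, the posterior variance of the TTE is at least

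$$\frac{(\sum_k\eta_k)^2}{\|X\xi\|^2/\sigma^2+\|\xi\|^2/s_0^2}$$

for any nonzero test vector $\xi$, which may depend on the data. Suppose that the test vector is uniformly bounded and that $\sum_k\eta_k\ge c_0>0$. Jensen's inequality and $s_0\to\infty$ then bound the worst-case risk below by $c_0^2\sigma^2/S$, where $S$ is any upper bound on $\mathbb E\|X\xi\|^2$ that does not depend on $s_0$.

(a) Let $\omega=\prod_{t\text{ interior}}(x-q_t)$ for the realized schedule, and let $F(x)=\int_0^x\omega^{\kappa^\star-1}$. This has degree at most $\beta$. Take $\eta$ to be its coefficient vector and $\gamma_t=-F(q_t)$; both are bounded. Since $F'$ is the square of a monic polynomial of degree below $\beta$, we have $F(1)\ge c_0(\beta)>0$.

In every period, $|F(e_i(Z^t))-F(q_t)|\le\Delta_i^{\kappa^\star}$, where

$$\Delta_i=\sup_{q\in[0,1]}\Big|\frac1d\sum_{j\in\mathcal N_i}\mathbf 1\{U_j\le q\}-q\Big|.$$

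The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\Delta_i>y)\le2e^{-2dy^2}$, allows us to take $S=C_\beta NTd^{-\kappa^\star}$.

(b) Take $\eta=(1,0,\dots,0)$ and $\gamma_t=-\bar Z^t$, where $\bar Z^t$ is the treated fraction. With $W$ the averaging matrix,

$$\|X\xi\|^2=\sum_t\|W(Z^t-\bar Z^t\mathbf 1)\|^2\le\frac{9NT}{4d}.\qquad∎$$

## C Proof of Theorem 4

**Part (a).** Let $l^\star$ be the correct candidate. Then

$$\min_l\widehat{\mathrm{TTE}}_{ll^\star}\le\widehat{\mathrm{TTE}}_{\rm sel}\le\max_l\widehat{\mathrm{TTE}}_{ll^\star}.$$

Each of these $M$ pair models is correctly specified and satisfies Assumption 1 with $2d$ and $2D$. As in Appendix B.1, its error is $w_l^\top\epsilon-u_l^\top a(\theta^\star)$, with $\|w_l\|^2\le4V'/N$ and $\|u_l\|_1\le1$. With probability at least $1-\delta$, we have $\|u_l\|_1\le r'/N$ for all $l$.

Given $Z$, each $w_l^\top\epsilon$ is sub-Gaussian with variance proxy $s_1^2=4\sigma^2V'/N$. Hence $\mathbb E\exp((w_l^\top\epsilon)^2/(4s_1^2))\le\sqrt2$, and Jensen's inequality gives $\mathbb E\max_l(w_l^\top\epsilon)^2\le4s_1^2\log(2M)$. The bound follows from $(x+y)^2\le2x^2+2y^2$.

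**Part (b).** In candidate $l$, let the other neighbors of unit $i$ be $i+(l-1)(d-1)+j$ modulo $N$, for $1\le j\le d-1$. For each $i$, these sets are disjoint across $l$. Use the first $\beta$ powers of their treated fraction as features.

Choose $F$ violating (5) at $k=\kappa-1$, with $F(0)=0$ and $F(1)=1$. Evaluate its symmetric lift in $d-1$ variables on the other neighbors of $i$ in candidate $l$, and subtract $F_0$. Call the result $y_i^l\in\mathbb R^T$, and stack these vectors over $i$ into $y^l$. Then $\mathbb Ey_i^l=0$, and the expansion in Appendix A.2 gives

$$0<\nu:=\mathbb E\|y_i^l\|^2=\sum_t\sum_{k\ge\kappa}\binom{d-1}k^{-1}\Gamma_{tt}^k(F_k)_t^2\lesssim d^{-\kappa}.$$

Let $s^2=\min\{\bar B^2,\sigma^2\log M/(4N\nu)\}$ with $s>0$. Let $P_0$ be the law of $(Z,Y)$ when $Y=\epsilon$, and let $P_l$ be its law when $Y=sy^l+\epsilon$. The term $-sF_0$ is a period effect if $\chi=0$. If $\chi=1$, it is constant in $t$ and hence a unit effect. Thus $P_l$ belongs to candidate $l$ and has TTE equal to $s$, while $P_0$ has TTE zero.

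Let $\mathcal A_l=\{\|y^l\|^2\le2N\nu\}$, which has probability at least $1/2$ by Markov's inequality. Put $\mathcal L=M^{-1}\sum_l\mathbf 1_{\mathcal A_l}\,dP_l/dP_0$. Then

$$\mathbb E_0\mathcal L^2=M^{-2}\sum_{l,l'}\mathbb E\big[\mathbf 1_{\mathcal A_l\cap\mathcal A_{l'}}\exp(s^2\langle y^l,y^{l'}\rangle/\sigma^2)\big].$$

Every integrand is at most $\sqrt M$, so the diagonal terms contribute at most one in total.

For $l\ne l'$, the vectors $y_i^l$ and $y_i^{l'}$ are independent. By (6), $\langle y^l,y^{l'}\rangle$ has mean zero and variance at most $2dN\nu^2$. By Chebyshev's inequality, the exponent exceeds one with probability at most $d\log^2M/(8N)\le\log^2M/(8M)$. Each off-diagonal expectation is thus at most $e+\log^2M/(8\sqrt M)\le3$. Hence $\mathbb E_0\mathcal L^2\le4$.

Let $\mathcal E$ be the event that a given estimator is at least $s/2$. If $P_0(\mathcal E)\ge1/64$, its risk under $P_0$ is at least $s^2/256$. Otherwise, Cauchy–Schwarz gives

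$$M^{-1}\sum_lP_l(\mathcal E\cap\mathcal A_l)=\mathbb E_0[\mathcal L\mathbf 1_{\mathcal E}]\le1/4.$$

Some $l$ then has $P_l(\mathcal E^c)\ge1/4$, and the risk under $P_l$ is at least $s^2/16$. In both cases the worst-case risk is at least $s^2/256$, which proves the claim. ∎
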